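# Proxy Causal Learning with One Proxy: Learning the Negative Control from a Structured Treatment

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that proxy causal learning (PCL) with a structured treatment, such as an image, can work with one proxy instead of two. If the treatment acts through a few features, the rest of it could serve as the missing treatment proxy. These features are unknown, however, and confounding distorts the features learned by regression. We prove that they are identified when the treatment carries sufficiently varied information about the confounder. The method fits one narrow outcome bridge to several products of the outcome with functions of the proxy. Every exact fit retains all causal features, and the usual bridge conditions then yield the population and treatment-conditional dose-response functions. The confounder may be continuous and the outcome binary. Neither the proxy mechanism nor the treatment mechanism has to be known. We verify the information condition for almost every noisy rendering with enough pixels. For a fixed dictionary of proxy features, we give an estimator that selects the number of causal features and attains the rate of ordinary regression up to logarithms.

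## 1 Introduction and related work

PCL identifies causal effects in the presence of a hidden confounder $U$ by using two proxies (Kuroki and Pearl, 2014; Miao et al., 2018; Cui et al., 2024). The outcome proxy $W$ must be independent of the treatment $A$ given $U$. The treatment proxy $Z$ must be independent of the outcome $Y$ given $(A,U)$. A pre-treatment outcome often supplies $W$, whereas a credible $Z$ can be much harder to find (Yu et al., 2025).

Bozkurt et al. (2026), building on Xu et al. (2021), develop doubly robust PCL for structured treatments. Their outcome bridge sees a 4096-pixel treatment only through 32 learned features. If such a bottleneck is correct, most changes to the treatment leave its effect unchanged while still carrying information about $U$. This is the role of $Z$. We ask whether the bottleneck can replace $Z$ altogether.

The difficulty is that the features must be learned from confounded data. With $Z$ deleted, the single feature $\mathbb E[Y\mid A]$ solves the outcome-bridge equation exactly and gives the wrong answer.

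Existing single-proxy results rely on other information. They assume a known proxy mechanism (Kuroki and Pearl, 2014; Vollmer et al., 2026), a deterministic outcome (Xu and Gretton, 2023), a proxy for the potential outcome itself (Park et al., 2024), or a linear non-Gaussian model (Kivva et al., 2023). Jung (2026) splits a multidimensional proxy into blocks and learns a representation that balances a held-out block.

The closest work concerns multiple causes, where identification can fail without further assumptions (D'Amour, 2019). The idea that an unknown function of the causes can act as a negative control is due to Wang and Blei (2019). They take the causes to be conditionally independent and identify interventions on a subset of them. Saha et al. (2026) use conditionally independent treatments with a categorical confounder. Miao et al. (2023) leave the outcome model free, but require the treatment–confounder law to be identified up to a relabeling of $U$. Yu et al. (2025) allow invalid treatment proxies provided that some coordinates are valid. Chalupka et al. (2015) define the causal features of an image and use experiments to separate them from merely predictive ones.

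We assume no conditional independence within the treatment, no null coordinates, and no identified treatment model. We fit one narrow bridge to several products $Yb_j(W)$ at once. A dimension count shows that any exact fit differs from the true bridge by a perturbation of low rank. Treatments with different effects have bridges whose difference has high rank. An exact fit therefore cannot merge them. The last step is the unique-decoding argument for rank-metric codes (Delsarte, 1978), and the first resembles results on locally linearly dependent operators (Brešar and Šemrl, 1999). Higher cross-moments were used for identification in linear models by Lewbel (2012) and Kivva et al. (2023).

We make three contributions. (i) We identify the causal features of a structured treatment, and its dose-response functions, from one proxy. (ii) We derive our two main conditions from primitive assumptions. (iii) We prove a stability inequality for arbitrary encoders and obtain a finite-sample error bound with an optimal rate exponent.

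## 2 Problem setup and target causal functions

The data are independent copies of $(A,W,Y)$, with $Y$ real and all spaces standard Borel. Potential outcomes have the form $Y^{(a)}=y(a,U,W,\varepsilon)$ for a measurable $y$, and
$$Y=Y^{(A)},\qquad (W,\varepsilon)\perp A\mid U,\qquad \mathbb P_{A,U}\ll\mathbb P_A\otimes\mathbb P_U .$$
Observed covariates can be handled by conditioning on them. Our targets are
$$f_{\rm ATE}(a)=\mathbb E\,Y^{(a)},\qquad f_{\rm ATT}(a,a')=\mathbb E[Y^{(a)}\mid A=a'].$$
Statements about them hold for $\mathbb P_A$-almost all arguments.

**Mechanisms.** Fix a finite or countable list of test functions $b_1=1,b_2,\dots$ such that all $Yb_j(W)$ and $Y^{(a)}b_j(W)$ are square-integrable. The *mechanism* of $a$ is the list
$$m(a)=\big(\mathbb E[Y^{(a)}b_j(W)\mid U]\big)_j$$
of elements of $L^2(U)$. Two treatments are *causally equivalent* if their mechanisms agree. The *rank* of a list is the dimension of its span. Rank is subadditive.

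**Networks.** A *network of size $(k,d)$* is a list
$$h_j(a,w)=\theta_j(s(a))^\top\phi_j(w).$$
The encoder $s$ is any measurable map into $\mathbb R^k$. Each $\theta_j:\mathbb R^k\to\mathbb R^d$ is locally Lipschitz, and each $\phi_j(W)\in\mathbb R^d$ is square-integrable. Write $m^h(a)=(\mathbb E[h_j(a,W)\mid U])_j$. The network is an *exact fit* if
$$\mathbb E[Yb_j(W)\mid A]=\mathbb E[h_j(A,W)\mid A]\quad\text{a.s., for all }j. \tag{1}$$
This condition involves only the observed law.

**Assumption 2.1 (Narrow bridge).** Some network $h_0$ of size $(k,d)$ satisfies $m^{h_0}(a)=m(a)$ for every $a$.

Such an $h_0$ is an exact fit. All its components are unknown, including its encoder $s_0$. Write $S_0=s_0(A)$.

Call $A$ *rich of order $r$* if, whenever $1,g_1,\dots,g_l$ are linearly independent in $L^2(U)$ and $l\le r$, the vector $(\mathbb E[g_i(U)\mid A])_{i\le l}$ has a Lebesgue density.

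**Assumption 2.2 (Richness).** $A$ is rich of order $2d(2k+1)$.

Richness says that the treatment carries several functionally independent pieces of information about $U$. It is unchanged by any injective relabeling of treatments. Order one already implies that $\mathbb E[g(U)\mid A]=0$ only for $g=0$.

**Assumption 2.3 (Separation).** For all $a,\tilde a$, the list $m(a)-m(\tilde a)$ is zero or has rank greater than $4k$.

## 3 Identification of causal functions

The two standard PCL routes have natural counterparts for an encoder $s$, with $S=s(A)$ as the treatment and $A$ as the treatment proxy.

- A *treatment bridge* for $s$ is a function $\varphi\in L^2(A)$ with $\mathbb E[\varphi(A)c(W)\mid S]=\mathbb E\,c(W)$ for every $c\in L^2(W)$.
- The encoder is *complete* if, for every finite vector $c$ of functions in $L^2(W)$, the matrices $\mathbb E[\mu_c\mu_c^\top\mid S]$ and $\mathbb E[\mu_c\mu_c^\top]$ have the same kernel almost surely. Here $\mu_c=\mathbb E[c(W)\mid A]$.

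Both are properties of the observed law.

**Theorem 3.1 (Every exact fit retains the causal features).** *Let Assumptions 2.1–2.3 hold. Let $h$ be any exact fit of size $(k,d)$, with encoder $s$.*

*(i) For $a$ in a set of probability one, $\operatorname{rank}\{m(a)-m^h(a)\}\le2k$. Treatments in this set with the same $m^h$, and in particular with the same $s$, are causally equivalent. Consequently,*
$$\mathbb E[Y\mid A,U]=\mathbb E[Y\mid S,U].$$

*(ii) If $s$ has a treatment bridge $\varphi$, then*
$$f_{\rm ATE}(a)=\mathbb E\,h_1(a,W)=\mathbb E[Y\varphi(A)\mid S=s(a)].$$

*(iii) If $s$ is complete, then $m^h(a)=m(a)$ for almost all $a$, and*
$$f_{\rm ATE}(a)=\mathbb E\,h_1(a,W),\qquad f_{\rm ATT}(a,a')=\mathbb E[h_1(a,W)\mid A=a'].$$

The display in (i) is the mean form of the exclusion restriction that PCL imposes on $Z$. Here it follows from solving (1).

**Corollary 3.2 (Identification).** *Suppose two models satisfy Assumptions 2.1–2.3 with the same $k$, $d$ and test functions, and have the same observed law. Then they have the same causal equivalence classes outside a null set. If the true encoder of either model is complete, they also have the same $f_{\rm ATE}$ and $f_{\rm ATT}$.*

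Both results are proved in Appendix A. The next two propositions, proved in Appendix B, give primitive conditions for the assumptions.

**When separation holds.** Recall that $W$ is *complete for $U$* if $g\in L^2(U)$ and $\mathbb E[g(U)\mid W]=0$ imply $g=0$.

**Proposition 3.3.** *Suppose $\mathbb E[Y^{(a)}\mid U,W]=\mathbb E[Y^{(a)}\mid U]$ for all $a$. Assumption 2.3 holds in each of the following cases.*

*(i) $U$ is atomless, $W$ is complete for $U$, and the $b_j$ have dense span in $L^2(W)$.*

*(ii) $U$ has finitely many classes, $W$ and the $b_j$ are as in (i), and the mean responses to any two treatments differ in no class or in more than $4k$ classes.*

*(iii) $U$ is real and atomless, $W=U+\zeta$ with $\zeta\perp U$, all moments are finite, and the test functions are $1,w,\dots,w^{4k}$.*

**When richness holds.** Image treatments are often modeled as a rendering of latent factors plus pixel noise.

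**Proposition 3.4.** *Let $A=\rho(L)+\xi\in\mathbb R^D$, where $U$ is a function of the latent state $L$ and $\xi\sim N(0,I)$ is independent of $L$.*

*(i) If any $2r+2$ or fewer distinct states have affinely independent images under $\rho$, then $A$ is rich of order $r$.*

*(ii) Let $L\in\mathbb R^\nu$, let $\rho_0$ be locally Lipschitz, and let $D>(2r+2)(\nu+1)$. The hypothesis of (i) holds for $\rho=\rho_0+\pi$, for Lebesgue-almost every polynomial map $\pi$ of degree at most $2r+1$.*

*(iii) If $P$ is an orthogonal projection and $(I-P)\rho$ is injective, then every encoder that is a function of $PA$ is complete.*

Thus even a scalar confounder gives richness of high order when its rendering is sufficiently curved. The Gaussian form serves only to verify the assumption, and the identifying formulas do not use it.

**Corollary 3.5 (Low-rank response surfaces).** *Fix $k$ and test functions with dense span in $L^2(W)$. Consider all models in which $U$ is atomless, $W$ is complete for $U$, $A$ is rich of order $4k^2+2k$, and*
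$$\mathbb E[Y^{(a)}\mid U,W]=\sum_{i=1}^k f_i(a)\gamma_i(U)$$
*for unknown measurable $f_i$ and $\gamma_i$. Suppose each $\gamma_i(U)\,\mathbb E[b_j(W)\mid U]$ equals $\mathbb E[\phi_{ij}(W)\mid U]$ for some $\phi_{ij}\in L^2(W)$. Within this class, causal equivalence is identified. If the encoder $(f_1,\dots,f_k)$ is complete, so are $f_{\rm ATE}$ and $f_{\rm ATT}$.*

This is Corollary 3.2 with $d=k$, $s_0=(f_1,\dots,f_k)$ and $\theta_j(t)=t$, combined with Proposition 3.3(i).

**Nonseparable bridges.** For treatments of infinite resolution, the bound $d$ on the number of proxy features can be dropped.

**Theorem 3.6.** *Let $A$ be an injective measurable function of $(A_0,N_1,N_2,\dots)$, where $N_i=\rho_i(U)+\xi_i$. Assume the following.*

- *The $\xi_i$ are independent standard normal variables, independent of $(A_0,U)$.*
- *$\mathbb P_{A_0,U}$ is equivalent to $\mathbb P_{A_0}\otimes\mathbb P_U$.*
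- *Each $\rho_i$ is bounded, $\sum_i\rho_i^2<\infty$, and no nonzero $g\in L^1(U)$ has $\mathbb E[g\rho_i]=0$ for all $i$.*

*Enlarge the class of networks to all $h_j(a,w)=H_j(s(a),w)$ such that $s(a)\in\mathbb R^k$ and $|H_j(t,w)-H_j(t',w)|\le\Lambda_j(w)|t-t'|$, with $\Lambda_j$ and $H_j(0,\cdot)$ in $L^2(W)$. Under Assumptions 2.1 and 2.3 for this class, Theorem 3.1(i) holds.*

**Invalid treatment proxies.** Take $A=(T,Z)$, where $T$ is a discrete treatment with $\mathbb P(T=t\mid Z)>0$ and $Z$ is a pre-treatment candidate proxy. The law of $(t,Z)$ is dominated by $\mathbb P_A$. Theorem 3.1(iii) therefore gives $\mathbb E\,Y^{(t,Z)}=\mathbb E\,h_1((t,Z),W)$ whenever both variables are integrable. Every coordinate of $Z$ may affect $Y$. Unlike Yu et al. (2025), we do not allow $Z$ to affect $W$.

## 4 Mean embedding approach for the dose-response curve

For estimation, fix a finite vector $b$ of $p$ test functions and a dictionary $\phi(W)\in\mathbb R^d$ whose first entry is $1$. Assume $|\phi|\le B$, and put
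$$F(a)=\mathbb E[Yb(W)\mid A=a],\qquad \mu(a)=\mathbb E[\phi(W)\mid A=a]=(1,x(a)).$$
A *decoder of width $k'$* is a map $\Theta:[0,1]^{k'}\to\mathbb R^{p\times d}$ whose operator norm and Lipschitz constant are at most $B$. Equation (1) becomes $F(a)=\Theta(s(a))\mu(a)$. Choose a tolerance $\delta\in(0,1/6]$ and a finite class $\mathcal D_{k'}$ of decoders for each width.

**Stage 1.** On one fold, obtain $\hat F$ and $\hat\mu$ by any regression method. Let $\bar\phi$ be the sample mean of $\phi(W)$.

**Stage 2.** Say that $\Theta$ *misses* $a$ if $\min_t|\hat F(a)-\Theta(t)\hat\mu(a)|>2\delta$. On an independent fold of $N$ treatments, find the smallest width at which some decoder misses at most half of them. Let $\hat\Theta$ be a decoder of that width with the fewest misses, or zero if no width qualifies. Let $\hat s(a)$ be a measurable choice of minimizing $t$.

**Response estimates.** With $\hat\Theta_1$ denoting the first row, set
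$$\hat f_{\rm ATE}(a)=\hat\Theta_1(\hat s(a))\,\bar\phi,\qquad \hat f_{\rm ATT}(a,a')=\hat\Theta_1(\hat s(a))\,\hat\mu(a').$$

## 5 Projected-error analysis

The following quantitative condition replaces Assumptions 2.1–2.3. Write $\sigma_i$ for the $i$th largest singular value.

**Assumption 5.1.** There are a decoder $\Theta_0$ of width $k\ge1$ and an encoder $s_0$ with $m(a)=\Theta_0(s_0(a))\,\mathbb E[\phi(W)\mid U]$. The vector $(S_0,x(A))$ has a density bounded by $B$. For some $c_0>0$,
$$\sigma_{2k+1}\{\Theta_0(t)-\Theta_0(t')\}\ge c_0|t-t'|\quad\text{for all }t,t'.$$

Below, $C$ depends only on $(k,d,B,c_0)$.

**Theorem 5.2 (Stability).** *Under Assumption 5.1, take any decoder $\Theta$ of width $k'\le k$ and any measurable encoder $s$. Define the projected residual and the bridge error by*
$$R=|F(A)-\Theta(s(A))\mu(A)|,\qquad \Delta=\|\Theta(s(A))-\Theta_0(S_0)\|.$$
*For every $\delta\in(0,1/2]$,*
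$$\mathbb E[\Delta\,1\{R\le\delta\}]\le C\delta\log(1/\delta),\qquad \mathbb P(R\le\delta)\le C\delta^{k-k'}.$$

So no network narrower than $k$ can fit, and every good fit of width $k$ is close to the causal bridge.

**Theorem 5.3 (Dose-response error).** *Let Assumption 5.1 hold, and suppose $\mathcal D_k$ contains a decoder uniformly within $\delta/B$ of $\Theta_0$. Condition on the first fold. Put $\mathcal D=\bigcup_{k'\le k}\mathcal D_{k'}$ and*
$$\eta=\mathbb P\{|\hat F(A)-F(A)|+B|\hat\mu(A)-\mu(A)|>\delta\},\qquad \varrho=\delta\log\frac1\delta+\eta+\frac{\log(2|\mathcal D|/\alpha)}N .$$
*With probability at least $1-\alpha$,*
$$\|\hat f_{\rm ATE}-f_{\rm ATE}\|_{L^1(\mathbb P_A)}\le C\big(\varrho+|\bar\phi-\mathbb E\phi(W)|\big),$$
$$\|\hat f_{\rm ATT}-f_{\rm ATT}\|_{L^1(\mathbb P_A\otimes\mathbb P_A)}\le C\big(\varrho+\|\hat\mu-\mu\|_{L^1(\mathbb P_A)}\big).$$
*On the same event, the selected width is $k$ whenever $\varrho\le1/C$.*

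Suppose both folds have size $n$ and $\log|\mathcal D|=O(\log n)$, as for a net of linear decoders. If Stage 1 has uniform error at most $\delta_n\ge n^{-1/2}$ with probability tending to one, the causal error is $O_p(\delta_n\log n)$.

For $\beta$-Hölder regression in dimension $D$ under the usual design conditions, one can take $\delta_n\asymp(\log n/n)^{\beta/(2\beta+D)}$ (Stone, 1982). Appendix C proves both theorems. It also shows, for $\beta\ge1$ and $D\ge3$, that this exponent cannot be improved in general, even when $U$ is observed.

## 6 Analytic examples

**A model satisfying all identification assumptions.** Let $U$ be uniform on $[0,1]$, and let $W=U+\zeta$ with bounded independent noise of unknown law. With $r=4k^2+2k$ and standard Gaussian noise, set
$$A_1=\rho_1(U)+\xi_1,\qquad A_2=(U,U^2,\dots,U^{2r+1})+\xi_2,$$
where $\rho_1$ is arbitrary. Let $Y$ be binary with success probability $\sum_{i\le k}f_i(A_1)U^{i-1}$. The analyst sees $A=\Gamma(A_1,A_2)$ for an unknown measurable bijection $\Gamma$, so every observed coordinate may affect $Y$. Every polynomial in $U$ is the conditional mean of a polynomial in $W$, which gives Assumption 2.1. Propositions 3.3(iii), 3.4(i) and 3.4(iii) give separation, richness and completeness.

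**Additive and multiplicative confounding.** In these two cases the treatment effect is identified with no completeness condition. The multiplicative form is that of the dSprite outcome equation in Bozkurt et al. (2026).

**Proposition 6.1.** *Let $A$ be rich of order four, and use two test functions $(1,b_2)$. Suppose $m=m^{h_0}$, where $h_0$ has one of the following forms:*

*(i) $h_j(a,w)=s(a)b_j(w)+c_j(w)$, and $\mathbb E[b_2(W)\mid U]$ is nonconstant;*

*(ii) $h_j(a,w)=s(a)c_j(w)$, and the two true functions $\mathbb E[c_{0j}(W)\mid U]$ are linearly independent.*

*Then, for every scalar $s_0$, each exact fit of the same form has $m^h=m$ almost everywhere.*

The proof is in Appendix D.

**Separation cannot be dropped.** In the first example, take a scalar $A_1$, $\rho_1=0$ and $Y=A_1+U+\varepsilon$, and use only $b_1=1$. Then $h_1=s(a)=a_1+\mathbb E[U\mid A_2=a_2]$ is an exact fit. Its encoder is complete, because $A_2$ has a positive density given $S$. It returns the confounded regression.

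**Richness cannot be dropped.** For $v\in[1,2]$, let $A\sim N(0,I_2)$ and $U\mid A\sim N(A_1,v)$. With independent noises, set
$$W=U+N(0,3-v),\qquad Y^{(a)}=a_2+(1-1/v)a_1+U/v+N(0,3-1/v).$$
Given $A$, the pair $(W,Y)$ is normal with mean $(A_1,A_1+A_2)$, variances $3$ and covariance $1$, for every $v$. Yet $f_{\rm ATE}(a)=a_2+(1-1/v)a_1$. With monomial test functions, bridges exist, separation holds and the encoder $f_{\rm ATE}$ is complete. The treatment is rich only of order one.

**The index $2k+1$ in Assumption 5.1 is sharp for $k=1$.** Let $U$ and $W$ be binary with $\mathbb P(W=1\mid U)\in\{1/4,3/4\}$, and take $b=\phi=(1,W)$. Let $A=(t,x)$ be uniform on $[1,2]\times[1/3,2/3]$, with $\mathbb E[W\mid A]=x$. Choose $\mathbb E[Y^{(a)}\mid U,W]$ so that $\Theta_0(t)=\operatorname{diag}(t,1/t)$. After rescaling $t$, the assumption holds with $\sigma_2$ in place of $\sigma_3$. However,
$$\begin{pmatrix}t&0\\0&1/t\end{pmatrix}\begin{pmatrix}1\\x\end{pmatrix}=\begin{pmatrix}0&\tau\\1/\tau&0\end{pmatrix}\begin{pmatrix}1\\x\end{pmatrix}\qquad\text{for }\tau=t/x.$$
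This second exact fit returns $t/(2x)$ instead of $t$.

## 7 Conclusion

A narrow treatment representation can supply the exclusion restriction that PCL normally obtains from a second proxy. For a rich treatment, fitting products of the outcome and the remaining proxy forces the representation to retain every causal feature. Under a quantitative form of the assumptions, this costs only logarithmic factors relative to regression.

**Limitations and future work.** The bottleneck and richness conditions are substantive, and we need bridges for the products $Yb_j(W)$ as well as for $Y$. For finite-dimensional treatments, our proof requires finitely many proxy features per output. The rate theorem uses a fixed dictionary and exhaustive search over decoders. We do not analyze gradient training or report experiments.

## Appendix A. Identification from an exact fit

**Lemma A.1.** *Let $\Phi:\mathbb R^q\times\mathbb R^l\to\mathbb R^p$ be locally Lipschitz, with $\partial_x\Phi(\vartheta,x)$ jointly continuous. The set*
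$$\{x:\ \Phi(\vartheta,x)=0\text{ and }\operatorname{rank}\partial_x\Phi(\vartheta,x)>q\text{ for some }\vartheta\}$$
*is Lebesgue null. In particular, for a locally Lipschitz matrix $M(\vartheta)$, almost every $x$ has the following property: for all $\vartheta$, $M(\vartheta)(1,x)=0$ implies $\operatorname{rank}M(\vartheta)\le q$.*

*Proof.* At such a pair $(\vartheta,x)$, choose $q+1$ equations and $q+1$ coordinates $x'$ with invertible Jacobian. Write $x=(x',x'')$. On a small convex neighborhood,
$$|\Phi(\vartheta,x',x'')-\Phi(\vartheta,\tilde x',x'')|\ge c|x'-\tilde x'|$$
for some $c>0$. On the zero set in this neighborhood, $x$ is therefore a Lipschitz function of $(\vartheta,x'')\in\mathbb R^{l-1}$. Its range is null in $\mathbb R^l$. Countably many such neighborhoods cover all the pairs.

For the last claim, $M(\vartheta)(1,x)=0$ places the first column in the span of the others. Hence $\operatorname{rank}M=\operatorname{rank}\partial_x\Phi$ at every zero. ∎

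**Proof of Theorem 3.1.** Fix a set $J$ of at most $2k+1$ indices. Consider the constant $1$ and all proxy features that $h_0$ and $h$ use for indices in $J$. Select among them $c=(1,c_1,\dots,c_l)$ so that $g=\mathbb E[c(W)\mid U]$ is a basis for the span of their conditional means given $U$. Then $l\le2d(2k+1)$. Since $W\perp A\mid U$,
$$\mu_c=\mathbb E[g(U)\mid A]=(1,x),$$
and $x$ has a density by richness.

There are locally Lipschitz matrices $Q_0,Q$ with
$$m_J(a)=Q_0(s_0(a))\,g,\qquad m^h_J(a)=Q(s(a))\,g.$$
Both networks satisfy (1). Subtracting their equations gives
$$M\mu_c=0\quad\text{a.s.},\qquad M=Q_0(S_0)-Q(S). \tag{2}$$

(i) Apply Lemma A.1 with $q=2k$. Its null set covers all parameter values at once, so the dependence of $(S_0,S)$ on $x$ does not matter. Thus $\operatorname{rank}M\le2k$ almost surely. Since $g$ is a basis, this is the rank of $m_J(A)-m_J^h(A)$.

There are countably many sets $J$. Hence, on a set $\mathcal A_0$ of probability one, no $2k+1$ entries of $m(a)-m^h(a)$ are linearly independent.

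If $a,\tilde a\in\mathcal A_0$ and $m^h(a)=m^h(\tilde a)$, then
$$m(a)-m(\tilde a)=\{m(a)-m^h(a)\}-\{m(\tilde a)-m^h(\tilde a)\}$$
has rank at most $4k$. By separation it is zero.

Now draw $\tilde A$ as a conditionally independent copy of $A$ given $S$. Almost surely both lie in $\mathcal A_0$ and have the same encoding, so $m(A)=m(\tilde A)$. Each $m_j(A)$ therefore has a degenerate conditional law in the separable space $L^2(U)$. It is thus almost surely a measurable function of $S$. As $\mathbb P_{A,U}\ll\mathbb P_A\otimes\mathbb P_U$, the conditional mean $\mathbb E[Y\mid A,U]=m_1(A)(U)$ is a function of $(S,U)$.

(ii) Take $J=\{1\}$. By (i), $Q_0(S_0)$ and $M$ are functions of $S$. Multiply (2) by $\varphi(A)$ and condition on $S$:
$$0=M\,\mathbb E[\varphi(A)c(W)\mid S]=M\,\mathbb Eg.$$
Therefore $f_{\rm ATE}(A)=Q_0(S_0)\mathbb Eg=Q(S)\mathbb Eg$, which is the first formula. For the second,
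$$\mathbb E[Y\varphi(A)\mid S]=Q_0(S_0)\,\mathbb E[\varphi(A)\mu_c\mid S]=Q_0(S_0)\,\mathbb Eg.$$

(iii) Take $J=\{j\}$. Since $M$ is a function of $S$, (2) gives $M\,\mathbb E[\mu_c\mu_c^\top\mid S]=0$. The matrix $\mathbb E[\mu_c\mu_c^\top]$ is invertible because $x$ has a density. Completeness gives $M=0$. Thus $m^h(A)=m(A)$ almost surely. Averaging the first entry over $\mathbb P_U$ or $\mathbb P_{U\mid A=a'}$ gives the two formulas. ∎

**Proof of Corollary 3.2.** The true network $h$ of the second model is an exact fit in the first. Suppose $a$ and $\tilde a$ are equivalent in the second model. Each $h_j(a,W)-h_j(\tilde a,W)$ then has conditional mean zero given that model's confounder, and hence given $A$. By richness in the first model, it also has conditional mean zero given $U$. So $m^h(a)=m^h(\tilde a)$ in the first model.

Theorem 3.1(i) now gives equivalence in the first model when $a,\tilde a\in\mathcal A_0$. Exchanging the models proves the first claim. The second follows from Theorem 3.1(iii), applied in both models to the network with the complete encoder. ∎

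**Proof of Theorem 3.6.** Only the rank bound needs a new proof, because the rest of part (i) used only that bound and separation. Fix $|J|=2k+1$. For $\vartheta=(t_0,t)\in\mathbb R^{2k}$, put
$$G(\vartheta,u)=\mathbb E[H_{0,J}(t_0,W)-H_J(t,W)\mid U=u].$$
This is Lipschitz in $\vartheta$, and both its Lipschitz constant and its value at zero are integrable in $u$.

Fix $l$ and condition on $(A_0,N_{l+1},N_{l+2},\dots)$. A square-summable shift of an i.i.d. standard normal sequence has an equivalent law, by the Cameron–Martin theorem. So $U$ almost surely has a positive conditional density $\omega$ relative to $\mathbb P_U$. The two integrable bounds on $G$ almost surely remain integrable under $\omega$. The vector $x=(N_1,\dots,N_l)$ has a conditional Lebesgue density. Define
$$\Phi_l(\vartheta,x)=\int G(\vartheta,u)\exp\Big\{\sum_{i\le l}\big(x_i\rho_i(u)-\tfrac12\rho_i(u)^2\big)\Big\}\,\omega(u)\,d\mathbb P_U(u).$$
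This function satisfies the hypotheses of Lemma A.1. By Bayes' rule and (1), it vanishes at $\vartheta=(S_0,S)$. Therefore $\operatorname{rank}\partial_x\Phi_l\le2k$ at that point, almost surely and for every $l$.

Up to a positive factor, the columns of this Jacobian are
$$\int G(\vartheta,u)\rho_i(u)\,d\mathbb P_{U\mid A}(u),\qquad i\le l.$$
Hence some nonzero $v\in\mathbb R^{2k+1}$ is orthogonal to these columns for all $i$. The posterior has a positive density relative to $\mathbb P_U$, so the assumption on the $\rho_i$ forces $v^\top G(\vartheta,\cdot)=0$. Thus $m_J(A)-m_J^h(A)$ has rank at most $2k$. ∎

## Appendix B. Sufficient conditions for separation and richness

**Proof of Proposition 3.3.** Put $\beta_j=\mathbb E[b_j(W)\mid U]$ and $\psi=\mathbb E[Y^{(a)}-Y^{(\tilde a)}\mid U]$. Then $m(a)-m(\tilde a)=(\psi\beta_j)_j$.

In cases (i) and (ii), a function $g$ orthogonal to every $\beta_j$ has $\mathbb E[g\mid W]=0$, so $g=0$. The $\beta_j$ therefore have dense span in $L^2(U)$. Multiplication by $\psi$ is continuous from $L^2$ to $L^1$. Hence the closed span of the $\psi\beta_j$ in $L^1$ contains $\psi1_E$ for every event $E$ determined by $U$. If $U$ is atomless and $\psi\ne0$, this space is infinite-dimensional. If $U$ is finite, its dimension is the number of classes with $\psi\ne0$.

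In case (iii), $\beta_j$ is a monic polynomial of degree $j-1$. A nontrivial combination of the $\beta_j$ is almost surely nonzero. So the rank is $4k+1$ whenever $\psi\neq0$. ∎

**Proof of Proposition 3.4.** Let $d\lambda=e^{-|\rho|^2/2}d\mathbb P_L$. For $g\in L^2(L)$, define
$$I_g(a)=\int g\,e^{a^\top\rho}\,d\lambda.$$
These functions are real-analytic, and $\mathbb E[g\mid A=a]=I_g(a)/I_1(a)$. We use two standard facts. An injective Borel map sends a nonzero signed measure to a nonzero one. A signed measure with all exponential moments is determined by its Laplace transform.

(i) Let $g_0=1,g_1,\dots,g_l$ be linearly independent, with $l\le r$. Let $K(a)$ be the matrix with rows $(I_{g_i},\nabla I_{g_i})$. Subtracting multiples of the first row shows that the Jacobian of $a\mapsto(I_{g_i}/I_1)_{i=1}^l$ has rank $\operatorname{rank}K(a)-1$.

Write $\bar\rho=(1,\rho)$. Expanding and antisymmetrizing, as in Andréief's identity, the exterior product of the rows of $K(a)$ equals
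$$\int_{\ell_0<\dots<\ell_l}\det[g_i(\ell_j)]\;\bar\rho(\ell_0)\wedge\dots\wedge\bar\rho(\ell_l)\;e^{a^\top\sum_j\rho(\ell_j)}\,d\lambda^{\otimes(l+1)}, \tag{3}$$
where $<$ is any Borel linear order on the states.

The determinant is nonzero on a set of positive measure, because its mean square under $\mathbb P_L^{\otimes(l+1)}$ is $(l+1)!$ times the Gram determinant of the $g_i$. The wedge product is nonzero by affine independence. The map $(\ell_j)\mapsto\sum_j\rho(\ell_j)$ is injective on increasing tuples, since two equal sums would give an affine dependence among at most $2l+2$ images.

Hence (3) is the Laplace transform of a nonzero vector measure, and it is not identically zero. By analyticity it is nonzero almost everywhere. The vector of posterior means is therefore a submersion almost everywhere. Since $A$ has a density, so does this vector.

(ii) We use a parameter count of the kind in Sauer et al. (1991). Let $\vartheta$ consist of $2r+2$ states $\ell_i$ and $2r+2$ scalars $\alpha_i$, so $q=(2r+2)(\nu+1)$. The relation
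$$\sum_i\alpha_i\{\rho_0(\ell_i)+\pi(\ell_i)\}=0$$
has the form $M(\vartheta)(1,x)=0$, where $x$ lists the coefficients of $\pi$. If the states are distinct and $\alpha\ne0$, polynomial interpolation shows that $M(\vartheta)$ has rank $D>q$. By Lemma A.1, almost every $\pi$ admits no such relation.

(iii) The kernel of $\mathbb E[\mu_c\mu_c^\top]$ is almost surely contained in the conditional kernel. Conversely, let $v$ lie in the conditional kernel at $S=t$, and put $g=\mathbb E[v^\top c(W)\mid U]$.

The conditional law of $A$ is a mixture of laws with positive densities on affine spaces $z+\ker P$. So $I_g$ vanishes on one such space. The image of $g\,e^{z^\top\rho}d\lambda$ under the injective map $(I-P)\rho$ then has zero Laplace transform. Thus $g=0$ and $v^\top\mu_c=0$. ∎

## Appendix C. Error bounds

**Proof of Theorem 5.2.** For any $p\times d$ matrix $G$ and any $\epsilon>0$,
$$\operatorname{Leb}\{x:\ |(1,x)|\le B,\ |G(1,x)|\le\epsilon\}\le C\prod_{i=1}^{k+1}\min\{1,\epsilon/\sigma_i(G)\}. \tag{4}$$
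To see this, form the cone $\{\tau(1,x):0\le\tau\le1\}$ over the set. Its volume is $1/d$ times the left side. In the right singular coordinates of $G$, the cone lies in a box with half-widths $\min\{B,\epsilon/\sigma_i(G)\}$.

Fix a matrix $M$, and let $t_*$ minimize $\sigma_{k+1}\{\Theta_0(t)-M\}$ over $[0,1]^k$. Weyl's inequality $\sigma_{2k+1}(G+G')\le\sigma_{k+1}(G)+\sigma_{k+1}(G')$ gives
$$c_0|t-t_*|\le2\,\sigma_{k+1}\{\Theta_0(t)-M\}\quad\text{for all }t. \tag{5}$$

Let $E_M$ be the event $|\{\Theta_0(S_0)-M\}\mu(A)|\le(1+B^2)\delta$. The density bound, (4) and (5) give
$$\mathbb P(E_M)\le C\int_{[0,1]^k}\min\{1,\delta/|t-t_*|\}^{k+1}dt\le C\delta^k.$$
When we weight by $\|\Theta_0(t)-M\|=\sigma_1$, the first factor in (4) contributes at most $C\delta$. Hence
$$\mathbb E\big[\|\Theta_0(S_0)-M\|\,1_{E_M}\big]\le C\delta\int_{[0,1]^k}\min\{1,\delta/|t-t_*|\}^{k}dt\le C\delta^{k+1}\log(1/\delta).$$

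Partition $[0,1]^{k'}$ into at most $C\delta^{-k'}$ cells of diameter at most $\delta$. Let $M_i$ be the value of $\Theta$ at a point of cell $i$. If $s(A)$ lies in cell $i$ and $R\le\delta$, then $E_{M_i}$ occurs and $\Delta\le\|\Theta_0(S_0)-M_i\|+B\delta$. Summing the last two displays over the cells proves both claims. ∎

**Proof of Theorem 5.3.** Let $q(\Theta)$ be the probability of a miss and $\hat q(\Theta)$ its frequency in the second fold. Put $\tau=3\log(2|\mathcal D|/\alpha)/N$. By Bernstein's inequality and a union bound, with probability at least $1-\alpha$,
$$|\hat q(\Theta)-q(\Theta)|\le q(\Theta)/4+\tau\quad\text{for all }\Theta\in\mathcal D.$$
Work on this event, and let $\Delta$ be the bridge error of $(\hat\Theta,\hat s)$. We show that $\mathbb E\Delta\le C\varrho$. Since $\Delta\le2B$, we may assume that $\varrho$ is below any fixed constant.

Call $a$ *accurate* if it lies outside the event defining $\eta$. The approximating decoder $\Theta_*\in\mathcal D_k$ misses no accurate point, as one sees by taking $t=s_0(a)$. So $\hat q(\Theta_*)\le5\eta/4+\tau\le1/2$.

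For any decoder, an accurate point that is not missed has $R\le3\delta$. If the width is below $k$, Theorem 5.2 gives $q\ge1-\eta-C\delta$. Then $\hat q\ge3q/4-\tau>1/2$. The selected width is therefore $k$.

From $\hat q(\hat\Theta)\le\hat q(\Theta_*)$ we obtain $q(\hat\Theta)\le(5\eta+8\tau)/3$. Theorem 5.2 now yields
$$\mathbb E\Delta\le C\delta\log(1/\delta)+2B\{q(\hat\Theta)+\eta\}\le C\varrho.$$
The two response errors are bounded pointwise by $B\Delta+B|\bar\phi-\mathbb E\phi(W)|$ and $B\Delta+B|\hat\mu(a')-\mu(a')|$. Integration completes the proof. ∎

**Optimality of the exponent.** Let $A$ be uniform on $[0,1]^D$ with $D\ge3$. Let $W=U\in\{1,2,3\}$, with
$$\mathbb P(U=1\mid A=a)=(1+a_2)/6,\qquad \mathbb P(U=2\mid A=a)=(1+a_3)/6.$$
Take $b=\phi=(1,1\{W=1\},1\{W=2\})$, and let $Y^{(a)}$ be Bernoulli with mean $s_0(a)$, independently of $U$. Then $k=1$, $\Theta_0(t)=tI_3$ and $f_{\rm ATE}=s_0$.

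Let $s_0$ be $(1+a_1)/3$ plus a sum of order $\epsilon^{-D}$ disjoint smooth bumps, with width $\epsilon$, height $\kappa\epsilon^\beta$ and arbitrary signs. For $\beta\ge1$ and small fixed $\kappa$, these functions lie in one Hölder ball, take values in $[1/4,3/4]$, and have $\partial_1s_0\ge1/6$. Assumption 5.1 therefore holds uniformly.

Changing one sign changes $f_{\rm ATE}$ by order $\epsilon^{\beta+D}$ in $L^1$. It changes the sample law by $O(n\kappa^2\epsilon^{2\beta+D})$ in Kullback–Leibler divergence. With $\epsilon\asymp n^{-1/(2\beta+D)}$, every test of each sign has error probability bounded below. Summing over the signs, which is Assouad's lemma (Tsybakov, 2009), gives a minimax risk of at least order $n^{-\beta/(2\beta+D)}$.

## Appendix D. Additive and multiplicative confounding

**Proof of Proposition 6.1.** Each case involves at most four functions of $U$ besides the constant. Choose a basis $(1,g_1,\dots,g_l)$ of their span. Their posterior means are affine polynomials in a vector that has a density. A polynomial relation that holds with positive probability therefore holds identically. Equality of two such affine polynomials gives equality of the corresponding functions of $U$.

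(i) Put $x_j=\mathbb E[c_{0j}(W)-c_j(W)\mid A]$ and $z=\mathbb E[b_2(W)\mid A]$. Equation (1) gives
$$S_0-S+x_1=0,\qquad (S_0-S)z+x_2=0.$$
Hence $x_2=x_1z$ as polynomials. Since $z$ has degree one and $x_2$ is affine, $x_1$ is constant. So $S_0-S$ is constant, and both displayed equations are identities of affine polynomials. They state that $m^h(A)=m(A)$.

(ii) Put $x_j=\mathbb E[c_{0j}(W)\mid A]$ and $z_j=\mathbb E[c_j(W)\mid A]$, so that $S_0x_j=Sz_j$. A nonzero affine polynomial is almost surely nonzero. If $S_0=0$ almost surely, it follows that $m^h(A)=0=m(A)$.

Otherwise $x_1z_2=x_2z_1$ with positive probability, and hence identically. After homogenization, $x_1$ and $x_2$ are nonproportional linear forms. Unique factorization gives $(z_1,z_2)=\kappa(x_1,x_2)$ for a constant $\kappa$. Then $S_0=\kappa S$ almost surely, and $m^h(A)=m(A)$. ∎
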